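# Linear convergence and a sharp tolerance window for the asymptotic DC method in sparse and low-rank matrix recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** The asymptotic DC method (ADC) of Ding, Song and Yu and its inner solver, the inexact DC algorithm with sieving (siDCA), are studied for least squares problems with a rank constraint and a cardinality constraint. The known convergence theorem for siDCA assumes an injective measurement operator, keeps all parameters fixed, and gives no rate. We prove that siDCA converges R-linearly from every starting point for almost every measurement operator, once the number of measurements exceeds the sparsity level. Noiseless data are covered, and so, with more measurements, are the rank-one measurements of phase retrieval. For arbitrary data a polynomial rate holds. We then let the smoothing parameter $\mu_t$ tend to zero, with inner tolerance $\mu_t^p$. For rank one, in every dimension, all iterates of ADC converge to a single stationary point if $1<p<4/3$. Both endpoints are sharp, so solving the inner problems too accurately can destroy convergence.

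**Keywords:** Matrix recovery, sparse phase retrieval, inexact DC algorithm, linear convergence, Łojasiewicz exponent

## 1. Introduction

Matrices that are both sparse and of low rank occur in imaging, covariance estimation and sparse phase retrieval. Their recovery from $N$ linear measurements $\mathcal A(U)=(\langle A_i,U\rangle)_{i\le N}$ leads to
$$\min_{U\in\mathbb U_+}\ \ell(U)=\tfrac12\|\mathcal A(U)-b\|^2\quad\text{s.t.}\quad \operatorname{rank}U\le r,\quad\|U\|_0\le s.\tag{1.1}$$
Here $\mathbb U_+$ is the cone $\mathbb R_+^{m\times n}$, $\mathbb S^n_+$ or $\mathbb H^n_+$, and $\mathbb U$ is its real span. Let $\mathbb C_r,\mathbb C_s\subset\mathbb U$ be the two constraint sets.

Ding, Song and Yu [1] smooth one constraint and penalize the other. For a bound $\tau>0$, their choices are as follows.

| Case | $\mathbb C$ | $\mathbb C'$ | $P_2(U)$ | $E$ |
|---|---|---|---|---|
| nonnegative | $\mathbb C_r\cap\{\sigma_{\max}\le\tau\}$ | $\mathbb C_s$ | sum of the $s$ largest $\lvert U_{ij}\rvert$ | all ones |
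| semidefinite | $\mathbb C_s\cap\{\max\lvert U_{ij}\rvert\le\tau\}$ | $\mathbb C_r$ | sum of the $r$ largest singular values | $I$ |

With $P=\langle E,\cdot\rangle-P_2$, their ADC method approximately solves
$$\min_{U\in\mathbb U_+}\ J_{\mu,c}(U)=\ell(U)+\tfrac1{2\mu}\operatorname{dist}^2(U,\mathbb C)+cP(U)\tag{1.2}$$
for decreasing $\mu$ and increasing $c$. The underlying feasible set is $\mathbb F=\mathbb U_+\cap\mathbb C\cap\mathbb C'$. Each problem (1.2) is handled by siDCA, which originates in [2].

The main theorem of [1] states that, for fixed $(\mu,c)$, the siDCA sequence has finite length and converges to a stationary point of (1.2). It rests on a restricted isometry property (RIP) at full rank, which forces $N\ge\dim\mathbb U$. This hypothesis is easy to remove, because $\mathbb C$ is compact. Two harder questions remain.

The first is the speed of convergence. Rates for DC algorithms are expressed through a Kurdyka–Łojasiewicz (KŁ) exponent [3, 4, 5], which is usually unknown. The exponent $1/2$, which gives a linear rate, is known for piecewise linear regularizers [6], and at global minimizers of factorized low-rank models under restricted conditioning [7]. Semialgebraic problems also become nondegenerate after a generic linear term is added [8]. That requires changing the objective, since varying $b$ reaches only $N$ directions. In Theorem 5 we obtain linear convergence for the unmodified problem, whichever stationary point is reached, for almost every $\mathcal A$ with $N>\min\{s,\dim\mathbb C_r\}$.

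The second question is what happens as $\mu\to0$. For ADC, [1] shows only that accumulation points are feasible. For the successive DC approximation method [9], its single-loop variant [10] and penalty decomposition [11], those papers prove subsequential convergence. Xu, Li and Pong [12] prove sequential convergence of a quadratic penalty method with polynomially growing penalty. For variable-smoothing splitting methods, Tao gives counterexamples [13] and a lifted KŁ framework [14]. We ask exactly which inner tolerances make the double-loop method ADC converge. Theorems 6 and 7 answer this for $r=1$, and Theorem 6 gives a nonempty range for every $r$.

Our proofs use Kurdyka's curve selection argument [20] and the KŁ scheme of Attouch and Bolte [3]. Exchanging a limit with a derivative at generic parameters is a known device in tame geometry; compare [15]. We apply it to the measurement matrices. The exponent $4/3$ comes from the invariance of rank and support under diagonal scaling.

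### 1.1. Notations and preliminaries

The norm is the Frobenius norm and all inner products are real. We write $a\lesssim b$ if $a\le Lb$ for a constant $L$, and $a\asymp b$ if also $b\lesssim a$. We assume $1\le r\le n$. For $U\in\mathbb U_+$, let $\Pi(U)$ be a projection onto $\mathbb C'$. Then $\Pi(U)\in\mathbb U_+$ and $\|U-\Pi(U)\|\le P(U)$.

We use the following facts about semialgebraic sets and functions.

- **(F1)** [16, 18] They are stable under first-order definitions and admit semialgebraic choice. Images and tangent cones do not increase dimension. A semialgebraic set of positive measure has an interior point.
- **(F2)** (Puiseux's theorem with parameters [17].) Let $f$ be semialgebraic on $O\times(0,1)$, with $O$ open and nonempty. After shrinking $O$, for small $e$ either $f=0$ or $f(\omega,e)=e^qu(\omega,e^{1/k})$. Here $q\in\mathbb Q$, $k\in\mathbb N$, and $u$ is analytic and nowhere zero near $O\times\{0\}$.
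- **(F3)** [18, Section 4] In a semialgebraic family of functions of $e$, only finitely many leading exponents $q$ occur.

In particular, as $e\downarrow0$, a bounded semialgebraic $f(e)$ converges and $ef'(e)\to0$. If $f$ is not eventually zero, then $ef'/f\to q$.

## 2. The asymptotic DC method and its penalty terms

### 2.1. The algorithms

The function $h_1=\frac12\|\cdot\|^2-\frac12\operatorname{dist}^2(\cdot,\mathbb C)$ is convex, and $\partial h_1(U)$ is the convex hull of the projections of $U$ onto $\mathbb C$. Put $h=h_1/\mu+cP_2$. For $Y\in\partial h_1(U)$ and $X\in\partial P_2(U)$, the function
$$M(V)=\ell(V)+\tfrac1{2\mu}\|V\|^2+c\langle E,V\rangle-h(U)-\langle Y/\mu+cX,V-U\rangle$$
majorizes $J=J_{\mu,c}$, and $M(U)=J(U)$. Both algorithms below are from [1].

**Algorithm 1 (siDCA).**

- **Step 0.** Choose $U^0\in\mathbb U_+$, $\kappa\in(0,1)$, $\varepsilon\ge0$ and $\delta_k\downarrow0$.
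- **Step 1.** With $M$ formed at the center $U^k$, find $V\in\mathbb U_+$ and $\Delta\in\nabla M(V)+N_{\mathbb U_+}(V)$ with $\|\Delta\|\le\delta_{k+1}$.
- **Step 2.** Stop if $\|V-U^k\|\le\varepsilon$ and $\|\Delta\|\le\varepsilon$.
- **Step 3.** If $\|\Delta\|<\frac{1-\kappa}{2\mu}\|V-U^k\|$, set $U^{k+1}=V$ (a *serious step*). Otherwise keep the center and its subgradients (a *null step*). Increase $k$ and return to Step 1.

**Algorithm 2 (ADC).** Choose $U^0\in\mathbb F$, $\rho>1$ and positive sequences $\mu_t,c_t,\varepsilon_t,\zeta_t$. Stage $t=0,1,\dots$ runs as follows, with ties resolved in favor of the first option.

- **Step 1.** Set $c=c_t$. Let $S^t$ be whichever of $\Pi(U^t)$ and $U^0$ has the smaller value of $J_{\mu_t,c}$. Set $U=S^t$.
- **Step 2.** Call siDCA with $(\mu_t,c,\varepsilon_t)$, starting from whichever of $U$ and $S^t$ has the smaller value of $J_{\mu_t,c}$. Let $U$ be its last center.
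- **Step 3.** If $P(U)\le\zeta_t$, set $U^{t+1}=U$. Otherwise replace $c$ by $\rho c$ and return to Step 2.

### 2.2. Estimates for one step

**Definition 1.** A *step* is a tuple $(\mu,c,U,V,Y,X,\Theta)$ with $\mu,c>0$, $U,V\in\mathbb U_+$, $Y\in\partial h_1(U)$, $X\in\partial P_2(U)$ and $\Theta\in N_{\mathbb U_+}(V)$. For a step, put
$$D=V-U,\qquad w=\operatorname{dist}(U,\mathbb C),\qquad G=(V-Y)/\mu+c(E-X)+\Theta,$$
$$Q_1=\tfrac12\|V\|^2-h_1(U)-\langle Y,D\rangle,\qquad Q_2=\langle E-X,V\rangle,\qquad Q=Q_1/\mu+cQ_2.$$
The step is *$K$-bounded* if $\mu$, $Q$, $\|G\|$ and $\|D\|/\mu$ are at most $K$, and $K^{-1}\mu^{-1/3}\le c\le K/\mu$.

None of this involves $(\mathcal A,b)$. The data enter through
$$\Psi=M(V)=\ell(V)+Q,\qquad\Delta=\nabla\ell(V)+G,\qquad\xi=\|D\|/\mu+\|\Delta\|.$$
A point is stationary for (1.2) if it is the center $U$ of a step with $\xi=0$.

We record three elementary facts.

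**(a)** We have $\frac12(w-\|D\|)^2\le Q_1\le\frac12(w+\|D\|)^2$ and $P(V)\le Q_2=P(U)+O(\|D\|)$.

**(b)** In the nonnegative case, $\Theta\le0$, $\Theta_{ij}V_{ij}=0$ and $X_{ij}\le1$. Moreover, $X_{ij}<1$ implies $U_{ij}\le P(U)$. In the semidefinite case, $\Theta V=0$ and $X$ commutes with $U$. Also $I-X$ vanishes on the eigenspaces of $U$ with eigenvalue above $P(U)$. Hence $\|(I-X)U\|\lesssim P(U)$ and $\|U(I-X)U\|\lesssim P(U)^2$.

**(c)** Write $Y=\sum_j\lambda_jY_j$ as a convex combination of projections. Each $Y_j$ discards some singular values (nonnegative case) or entries (semidefinite case), and truncates the others at $\tau$. So $U-Y_j=R_j+T_j$, the orthogonal sum of a discarded part and a truncated part, and
$$\langle U-Y,U\rangle\ge w^2+\tau\sum\nolimits_j\lambda_j\|T_j\|.\tag{2.1}$$
Near a point where the bound $\tau$ is inactive, $T_j=0$.

**Lemma 1.** (1) Every step satisfies $J(V)\le\Psi\le J(U)+\langle\Delta,D\rangle-\frac1{2\mu}\|D\|^2$. A serious step satisfies
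$$\Psi\le J(U)-\tfrac\kappa{2\mu}\|D\|^2,\qquad\xi\le2\|D\|/\mu.\tag{2.2}$$
(2) Along a $C^1$ family of steps on which $h_1(U)$ and $P_2(U)$ are also $C^1$,
$$dQ=\langle G,dV\rangle-\langle dY/\mu+c\,dX,D\rangle-\frac{Q_1}\mu\frac{d\mu}\mu+cQ_2\frac{dc}c.\tag{2.3}$$

*Proof.* Statement (1) follows from the $1/\mu$-strong convexity of $M$ and the sieving test. For statement (2), apply the inequalities defining subgradients and normal vectors in both directions along the family. They give $dh_1(U)=\langle Y,dU\rangle$, $dP_2(U)=\langle X,dU\rangle$ and $\langle\Theta,dV\rangle=0$. Now differentiate $Q_1$ and $Q_2=\langle E,V\rangle-P_2(U)-\langle X,D\rangle$. ∎

The next two propositions are proved in Appendix A.

**Proposition 2.** There is $\alpha\in(0,1/3]$, depending only on $(\mathbb U_+,r,s)$, such that for every $K$ and $\tau$ the $K$-bounded steps satisfy
$$Q\lesssim\mu^\alpha+\mu^{\alpha/2}\|D\|/\mu.\tag{2.4}$$
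If $r=1$, one can take $\alpha=1/3$ for all three cones, all sizes and all $s$.

**Proposition 3.** Fix the data, $K$ and $v\in\mathbb R$. For each class of $K$-bounded steps below, there are $\theta\in(1/2,1)$ and $e_0\in(0,1]$ such that
$$|\Psi-v|^\theta\lesssim\xi\quad\text{whenever }|\Psi-v|\le e_0.\tag{2.5}$$

1. The steps with a prescribed pair $(\mu,c)$. Here $\theta$ depends only on $(\mathbb U_+,r,s)$.
2. The steps with $|\Psi-v|\ge\mu^\beta$, for a prescribed $\beta\in(0,\alpha)$.

## 3. Convergence analysis

### 3.1. Convergence of siDCA

Fix $\mu,c,\tau>0$ and set $\varepsilon=0$. If siDCA stops, its center is stationary, so we consider infinite runs. Let $U^{k_l}$ be the center after $l$ serious steps. The proofs for this subsection are in Appendix B.

**Theorem 4 (Convergence for arbitrary data).** For every $\mathcal A$ and $b$, the sequence $\{U^k\}$ has finite length and converges to a stationary point $U^*$ of (1.2). Moreover, $\|U^{k_l}-U^*\|=O(l^{-\gamma})$, where $\gamma>0$ depends only on $(\mathbb U_+,r,s)$.

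We next consider two measurement models.

- **(G)** The matrices $A_i\in\mathbb U$ are free parameters, and $N>\min\{s,\dim\mathbb C_r\}$.
- **(R)** The cone is semidefinite, $A_i=a_ia_i^*$ with free vectors $a_i$, and $N\ge s+(2r+1)n$. As in [1], the algorithm takes $Y$ to be a projection onto $\mathbb C$ and $X$ a rank-$r$ orthogonal projector.

Each has two versions. In the *noisy* version, $b$ is also a free parameter. In the *noiseless* version, $b=\mathcal A(\bar U)$ for an arbitrary fixed $\bar U\in\mathbb F$ at which $\tau$ is inactive. Let $\omega$ collect the free parameters.

**Theorem 5 (Linear convergence).** In each of these four settings there is a Lebesgue null set of parameters $\omega$ outside which every run of siDCA has the following properties.

1. $J(U^{k_l})$ converges Q-linearly and $U^{k_l}$ converges R-linearly.
2. If $\delta_k$ decays geometrically, then $\{U^k\}$ converges R-linearly in $k$, null steps included.

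Thus linear convergence holds almost surely for Gaussian measurements and for Gaussian phase retrieval, without noise or with independent Gaussian noise. The parameters $r$ and $s$ may overestimate the rank and sparsity of $\bar U$.

### 3.2. Convergence of ADC-siDCA

The *run* of Algorithm 2 is the list of all centers of all calls of siDCA, in order.

**Assumption 1.** The ratios $\mu_{t+1}/\mu_t$ lie in a compact subset of $(0,1)$. Uniformly over all calls,
$$\mu_t^{-1/3}\lesssim c_t\lesssim\mu_t^{-1},\qquad\mu_t/\zeta_t\to0,\qquad\zeta_t\lesssim\mu_t^{2/3},\qquad\delta_k\lesssim k^{-2}.$$

The choices $\mu_t=\mu_05^{-t}$ and $c_t=c_04^t$ of [1] are allowed.

Call $U^*\in\mathbb F$ *asymptotically stationary* if there are steps with $\mu\to0$, $c\to\infty$, $V\to U^*$ and $Q+\xi+c\|D\|\to0$. This is a sequential optimality condition of the kind studied in [21].

**Theorem 6 (Convergence of the whole method).** Let $\mathcal A$ and $b$ be arbitrary and let Assumption 1 hold. Let $\varepsilon_t\asymp\mu_t^p$ with $0<p<1+\alpha$. For $r=1$ this range is $0<p<4/3$.

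1. The run has finite length and converges to a point $U^*\in\mathbb F$.
2. If $p>1$, then $U^*$ is asymptotically stationary. If in addition $\tau$ is inactive at $U^*$, then
$$\langle\nabla\ell(U^*),\Lambda_1U^*+U^*\Lambda_2\rangle=0\tag{3.1}$$
for all diagonal $\Lambda_1,\Lambda_2$, with $\Lambda_2=\Lambda_1^*$ in the semidefinite case.

For $r=1$ and $U^*\ne0$, condition (3.1) says that $U^*$ is critical for $\ell$ on the manifold of rank-one matrices in $\mathbb U_+$ with the same support.

The proof is in Appendix C. For $p>1$ it uses only $\mu_t^p\lesssim\varepsilon_t=o(\mu_t)$. So the choice $\varepsilon_t=\mu_t/(t+1)$ works for every $r$ without knowledge of $\alpha$.

## 4. Sharpness of the tolerance window

**Theorem 7.** Let $r=1$ and $s=3$, and let $\mathbb U_+$ be any of the three cones of $2\times2$ matrices. The following can occur under Assumption 1, with all subproblems solved exactly.

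1. If $p\le1$, the run can be constant at a point where $\tau$ is inactive and (3.1) fails.
2. If $p\ge4/3$, the outer iterates $U^t$ can diverge.

*Proof.* For statement (1), take $\tau>2$, $U^0=\operatorname{diag}(1,0)$ and $\ell=\frac12(U_{11}-b)^2$, where $0<|b-1|\le\inf_t\varepsilon_t/\mu_t$. The first trial step of each stage has length $\mu_t|b-1|/(1+\mu_t)\le\varepsilon_t$. So every call stops at $U^0$, whereas $\langle\nabla\ell(U^0),U^0\rangle\ne0$.

For statement (2), fix any $\tau>0$ and take
$$B=\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad\ell(U)=\bigl(1-\tfrac12\langle B,U\rangle\bigr)^2,\quad U^0=0,\quad\mu_t=\mu_05^{-t},\quad c_t=(32\tau/\mu_t)^{1/3}.$$
Consider a call started at $0$. All its centers have $J\le1$, hence $w\le\sqrt{2\mu}$. Below, $o(1)$ refers to $\mu\to0$ and $\varepsilon/\mu^{4/3}\to0$. We claim that, for suitable subgradients, the last center satisfies
$$P(U)=0,\quad U=\operatorname{diag}(\tau,0)+o(1),\quad z:=U_{12}>0,\quad w^2\ge(1-o(1))\mu z.\tag{4.1}$$

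Granting this, the stage ends after one call. At the next stage the value of $U$ is at least $1-2z+(\frac52-o(1))z>1=\ell(U^0)$, so that stage starts at $0$ again. This repeats forever if $\mu_0$ and $\sup_t\varepsilon_t/\mu_t^{4/3}$ are small. Exchanging the two indices maps admissible calls to admissible calls. Doing so at every other stage makes $U^t$ alternate between small neighborhoods of $\operatorname{diag}(\tau,0)$ and $\operatorname{diag}(0,\tau)$. It remains to prove (4.1).

*Nonnegative case.* Always take $X=E-e_2e_2^\top$. The first step gives $\frac\mu{1+\mu}B$ and does not stop. Suppose that $U=\begin{pmatrix}a&z\\z&0\end{pmatrix}$ with $a\ge0$ and $z>0$. Its eigenvalues $\sigma$ and $-\nu$ satisfy $\sigma\ge\nu>0$, $a=\sigma-\nu$ and $z^2=\sigma\nu$. Put $\eta=(\sigma-\tau)_+$ and $Y=(\sigma-\eta)uu^\top$, where $u$ is the positive unit eigenvector.

From $J\le1$ we get $\nu^2\le4\mu z$, so $\nu^3\le16\mu^2\sigma\le(\mu c)^3$. Hence $z=o(1)$ and $Y_{22}\le\nu\le\mu c$. The next point therefore has the same form, with
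$$a^+-a=\frac{\nu^2-\eta\sigma}{\sigma+\nu},\qquad z^+-z=\mu(1-z^+)-\frac{z(\nu+\eta)}{\sigma+\nu}.\tag{4.2}$$

At the stop, $z(\nu+\eta)/(\sigma+\nu)=(1+o(1))\mu$. If $\eta=0$, this gives $\nu^3\gtrsim\mu^2\sigma$. Then $a^+-a\gtrsim\mu^{4/3}$, which exceeds $\varepsilon$. So $\eta>0$, and $\eta\lesssim\nu^2+\varepsilon\lesssim\mu^{4/3}$. It follows that $z\nu/\sigma=(1+o(1))\mu$. Multiplying by $z$ gives $\nu^2=(1+o(1))\mu z$, which proves (4.1).

*Semidefinite case.* At $0$ take $X=\frac12(I+B)$. The first step gives $(1+o(1))\mu X$ and lowers $J$ by at least $\mu/3$. All later centers therefore have $U_{12}\ge\mu/6$. They are real, by uniqueness of the subproblem solutions.

Suppose that $U=\sigma uu^\top$ with $\|u\|=1$ and, by symmetry, $u_1\ge u_2>0$. Then $\sigma\gtrsim\mu$. With $\eta=(U_{11}-\tau)_+$ we may take $Y=U-\operatorname{diag}(\eta,\sigma u_2^2)$. The point $V$ is the positive semidefinite part of
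$$Y-\mu c(I-uu^\top)+\mu(1-V_{12})B.$$
This matrix is negative on $u^\perp$, so $V$ again has rank one.

At the stop, a unit vector $v$ spanning the range of $V$ satisfies $\|v-u\|\lesssim\varepsilon/\sigma=o(\mu^{1/3})$ and
$$\operatorname{diag}(\eta,\sigma u_2^2)v=\mu(1-V_{12})Bv-Dv-\mu c(I-uu^\top)v.$$
The last term is $o(\mu)$ times $(-u_2,u_1)^\top$. The two rows read
$$\eta v_1=(1+o(1))\mu v_2+o(\mu u_2)+O(\varepsilon),\qquad\sigma u_2^2v_2=\mu(v_1+o(1)).$$
The second row gives $v_2=(1+o(1))u_2\gtrsim\mu^{1/3}$. The first row then gives $\eta>0$. Thus $U=\operatorname{diag}(\tau,0)+o(1)$ and $w^2\ge\sigma^2u_2^4=(1+o(1))\mu z$. ∎

**Remark 1.** Theorem 5 does not hold for all data. For $\mathcal A=0$, recursion (4.2) holds without the term $\mu(1-z^+)$. Starting from $a=\tau/2$ and small $z>0$, it gives $z-z^+\asymp z^3$, so $z_k\asymp k^{-1/2}$.

## 5. Conclusion

siDCA converges for all data, and it converges linearly for almost all measurements in the undersampled regime. For rank one, the exponents $p$ that guarantee convergence of ADC-siDCA to a stationary point under Assumption 1 are exactly those in $(1,4/3)$. The linear rate is asymptotic, and we do not claim that the limit is a global minimizer. For $r\ge2$ the window is nonempty, but its exact upper endpoint is not determined here.

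## Appendix A. Proofs of the one-step estimates

### Proof of Proposition 2

For $K$-bounded steps, fact (a) gives $w\lesssim\sqrt\mu$ and $P(U)\lesssim\mu^{1/3}$. The matrices $U,V,Y,X$ are bounded. We may assume that $\mu$ is small.

**General $r$.** Let $q(\mu)$ be the supremum of $Q$ over $K$-bounded steps with parameter $\mu$, or $0$ if there are none. Suppose that $q(\mu)\not\to0$. By (F1) there is a semialgebraic family of such steps, parametrized by $\mu$, with $Q$ bounded away from zero. Along it, $\mu c'/c$ tends to a number in $[-1,-1/3]$.

Multiply (2.3) by $\mu$. The quantities $\mu Q',\mu V',\mu Y',\mu X'$ tend to zero, while $G$, $D/\mu$ and $cD$ are bounded. Hence $Q_1/\mu+cQ_2\to0$, a contradiction. So $q(\mu)\to0$. By (F3), $q(\mu)\lesssim\mu^\alpha$ with $\alpha>0$ independent of $K$ and $\tau$.

**The case $r=1$.** Let $\sigma=\sigma_{\max}(U)$. Note that $Q\lesssim w^2/\mu+cQ_2+\mu$. Pairing $G$ with $V$ and using (2.1) gives
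$$w^2/\mu+cQ_2+(\tau/\mu)\sum\nolimits_j\lambda_j\|T_j\|\lesssim\sigma+\sqrt\mu.$$
This settles the case $\sigma\lesssim\mu^{1/3}$. We may therefore assume $\sigma>\max\{w,P(U),\mu^{1/3}\}$. Then $\sigma$ is a simple singular value and $Q\lesssim\sigma$.

The same bound gives $\sum_j\lambda_j\|T_j\|\lesssim\mu$. With $R=\sum_j\lambda_jR_j$, we obtain
$$R/\mu+c(E-X)+\Theta=O(1),\qquad\sum\nolimits_j\lambda_j\|R_j\|^2\ge w^2-O(w\mu).\tag{A.1}$$

*Nonnegative case.* Here $R=U-\sigma uv^\top$, with unit vectors $u,v\ge0$, $Rv=0$ and $u^\top R=0$. Let $\mathcal O=\{(i,j):X_{ij}<1\}$. For each $(i,j)\in\mathcal O$, mark row $i$ if $u_i\le v_j$, and column $j$ otherwise. Let $\Lambda_1,\Lambda_2$ be the diagonal indicators of the marked rows and columns. Put
$$y^2=\|\Lambda_1R\|^2+\|R\Lambda_2\|^2,\qquad T=y+Q_2+\mu.$$

If $(i,j)$ marks row $i$, then $\sigma u_i^2\le U_{ij}-R_{ij}\lesssim T$ by (a) and (b). Columns are treated alike. Hence $H=\Lambda_1V+V\Lambda_2$ has norm $O(\sqrt T)$. Also
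$$\langle\Theta,H\rangle=0,\qquad\langle E-X,H\rangle\ge Q_2,\qquad\langle R,H\rangle=y^2+O(y\mu).$$
Pairing (A.1) with $H$ gives $y^2/\mu+cQ_2\lesssim\sqrt T$. Therefore $T\lesssim\mu^{1/2}T^{1/4}+\mu^{1/3}T^{1/2}+\mu$. This yields $T\lesssim\mu^{2/3}$ and $cQ_2\lesssim\mu^{1/3}$.

On $\mathcal O$ we have $|R_{ij}|\le y$. Off $\mathcal O$, (A.1) reads $R_{ij}/\mu+\Theta_{ij}=O(1)$. If $V_{ij}>0$, this gives $|R_{ij}|\lesssim\mu$. If $V_{ij}=0$, it gives $R_{ij}\ge-O(\mu)$, while $R_{ij}\le U_{ij}\le\|D\|$. Thus $w\lesssim\mu^{2/3}$ and $Q\lesssim\mu^{1/3}$.

*Semidefinite case.* Here $X=uu^*$, where $u$ is the top eigenvector. Put
$$Z=(I-X)V(I-X)\succeq0,\qquad F=(I-X)VX=(I-X)DX.$$
Then $\operatorname{tr}Z=Q_2$ and $U=\sigma uu^*+Z+O(\mu)$. Each $R_j$ is supported in the symmetric set $\mathcal O=\{(i,j):|U_{ij}|\le w\}$. Mark $i$ if $(i,j)\in\mathcal O$ and $|u_i|\le|u_j|$ for some $j$. Every pair in $\mathcal O$ then has a marked index. Let $\Lambda$ be the diagonal indicator of the marked indices, and put
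$$y=\operatorname{tr}\Lambda Z,\qquad z=\sqrt{yQ_2}\le Q_2,\qquad T=w+z+\mu,\qquad\chi=1+c\|D\|/\sqrt\sigma.$$
Entries of $Z$ in marked rows have modulus at most $z$. So $\sigma|u_i|^2\lesssim T$ for marked $i$, and $\|\Lambda V\|\lesssim\sqrt T$.

First pair (A.1) with $H=\Lambda V+V\Lambda$. We have $\langle\Theta,H\rangle=0$ and $\langle R,H\rangle\ge w^2-O(w\mu)$. Also $\langle I-X,H\rangle=2y+2\operatorname{Re}\operatorname{tr}\Lambda F$, with $|F_{ii}|\le\|D\||u_i|$. This gives
$$w^2/\mu+cy\lesssim\chi\sqrt T.\tag{A.2}$$

Next pair (A.1) with $H=(I-X)V+V(I-X)=2Z+F+F^*$. Now $\langle\Theta,H\rangle=0$, $\langle I-X,H\rangle=2Q_2$, $|\langle R,H\rangle|\lesssim w(z+\mu)$ and $\|H\|\lesssim Q_2+\mu$. As $c$ is large,
$$cQ_2\lesssim wz/\mu+\sqrt\mu.\tag{A.3}$$

Suppose first that $wz/\mu>\sqrt\mu$. Then (A.3) and $z\le Q_2$ give $c\lesssim w/\mu\lesssim\mu^{-1/2}$, so $\chi\lesssim1$. By (A.2), $w\lesssim\mu^{1/2}T^{1/4}$. Multiplying the bounds on $cy$ and $cQ_2$ gives $c^2z^2\lesssim\sqrt T\,wz/\mu$, hence $z\lesssim\mu^{1/6}T^{3/4}$. These two estimates imply $T\lesssim\mu^{2/3}$, and so $Q\lesssim\mu^{1/3}$.

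Suppose instead that $wz/\mu\le\sqrt\mu$. Then $cQ_2\lesssim\sqrt\mu$ and $z\lesssim\mu^{5/6}$. If $w\le\mu^{2/3}$, we are done. Otherwise $T\lesssim w$, and (A.2) gives $Q\lesssim\chi^{4/3}\mu^{1/3}$. This suffices if $\chi\le2$. If $\chi>2$, put $x=\|D\|/\mu$. Then $\chi\lesssim x/\sqrt\sigma\lesssim x/\sqrt Q$, and therefore
$$Q\lesssim\mu^{1/5}x^{4/5}\le\mu^{1/3}+\mu^{1/6}x.\qquad∎$$

### Proof of Proposition 3

Fix a sign. Let $g(e)$ be the smaller of $1$ and the infimum of $\xi$ over the steps of the class with $\Psi-v=\pm e$. Suppose that $g(e)=O(e)$, and choose a semialgebraic family of such steps with $\xi=O(e)$.

Add $d\ell(V)$ to (2.3), which replaces $G$ by $\Delta$, and multiply by $e$. Since $c\lesssim1/\mu$,
$$e\lesssim\xi\,e\bigl(\|V'\|+\|Y'\|+\|X'\|\bigr)+\Bigl(\frac{e|\mu'|}\mu+\frac{e|c'|}c\Bigr)Q.$$
The first term is $o(e)$. In class 1 the second term vanishes. In class 2 its bracket is bounded, and (2.4) gives $Q\lesssim e^{\alpha/\beta}+e^{\alpha/(2\beta)}\xi=o(e)$. This is a contradiction.

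Hence $g$ has leading exponent less than $1$, which proves (2.5). In class 1, $g$ is jointly semialgebraic in $e,\mu,c,\tau,K,v$ and the coefficients of $\ell$. So (F3) gives a common $\theta$. ∎

### A length estimate

Put $\varphi(e)=\operatorname{sign}(e)|e|^{1-\theta}$. Consider a serious step with $\mu\lesssim1$ that satisfies (2.5). Suppose that $e=J(U)-v$ and $e^+=J(V)-v$ both lie in $[0,e_0]$ or both lie in $[-e_0,0]$. Then
$$\|D\|\lesssim\varphi(e)-\varphi(e^+).\tag{A.4}$$

To see this, let $a<a'$ be the two numbers $|e|,|e^+|$. By (2.2) and (2.5), $a^\theta\lesssim\|D\|/\mu$ and $\|D\|^2/\mu\lesssim a'-a$. If $a\ge a'/2$, division gives $\|D\|\lesssim(a'-a)/(a')^\theta$. If $a<a'/2$, then $\|D\|\lesssim\sqrt{a'}\le(a')^{1-\theta}$. Each bound implies (A.4).

## Appendix B. Proof of convergence of siDCA

### Proof of Theorem 4

The values $J(U^k)$ decrease to some $v\ge0$. Since $\operatorname{dist}^2(U^k,\mathbb C)\le2\mu J(U^0)$, the centers are bounded. The serious steps are therefore $K$-bounded for some $K$, and summing (A.4) gives finite length.

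At null steps, $\|D\|\lesssim\delta_{k+1}$. So $\xi\to0$ along the run. Since subdifferentials and normal cones have closed graphs, the limit $U^*$ is stationary.

Put $e_l=J(U^{k_l})-v$. For large $l$, (2.2) and (2.5) give $e_l-e_{l+1}\gtrsim e_{l+1}^{2\theta}$. Treating the cases $e_{l+1}\ge e_l/2$ and $e_{l+1}<e_l/2$ separately, we get $e_{l+1}^{1-2\theta}-e_l^{1-2\theta}\gtrsim1$. Hence $e_l\lesssim l^{-1/(2\theta-1)}$. By (A.4), $\|U^{k_l}-U^*\|\lesssim e_l^{1-\theta}$. ∎

### Proof of Theorem 5

We show that, for almost every $\omega$, every limit $U^*$ of siDCA satisfies
$$\|V-U^*\|\lesssim\xi\quad\text{for all steps with $V$ near }U^*.\tag{B.1}$$
Write $\pi_i(U)=\langle A_i,U\rangle-b_i$ and $\Gamma_\omega(U)=\nabla_\omega\ell_\omega(U)$.

**Part 1: for almost every $\omega$, (B.1) holds at every $U^*$ where the derivative of $\Gamma_\omega$ is injective.**

The set of $\omega$ for which this fails is semialgebraic. Suppose that it contains an open set $O$. By (F1), choose points $U^*(\omega)$ of failure, and steps depending semialgebraically on $(\omega,e)$, such that
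$$\|V-U^*\|<e,\qquad\xi<e\|V-U^*\|.$$
For each $\omega$ these steps are bounded. As $e\downarrow0$ they converge to a step with $U=V=U^*(\omega)$, $\xi=0$ and $\Psi=J_\omega(U^*(\omega))$. Put $g(\omega,e)=\Psi-J_\omega(U^*(\omega))$.

Apply (F2) to $g$, to the coordinates of the steps, and to $h_1(U)$ and $P_2(U)$. After shrinking $O$, the steps and their limits are $C^1$. Moreover, as $e\downarrow0$ their $\omega$-derivatives stay bounded, and $\nabla_\omega g=O(|g|)$. By (2.3),
$$d\Psi=\langle\Delta,dV\rangle-\langle dY/\mu+c\,dX,D\rangle+\langle\Gamma_\omega(V),d\omega\rangle.$$

In the variable $e$, this gives $e\,\partial_eg=o(\xi)$. Since $g\to0$, (F2) yields $g=o(\xi)$. In the variable $\omega$, apply the identity to the steps and to their limits, and subtract. The result is
$$\Gamma_\omega(V)-\Gamma_\omega(U^*)=\nabla_\omega g+O(\xi)=O(\xi)=o(\|V-U^*\|).$$
This contradicts injectivity.

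**Part 2: injectivity holds at every limit, except possibly $\bar U$ in the noiseless version.**

Let $H$ lie in the kernel of the derivative at $U^*$, and suppose that $\pi_i=\pi_i(U^*)\ne0$. In the noiseless version of (G), the $i$th block of $\Gamma_\omega(U)$ is $\pi_i(U)(U-\bar U)$. So
$$\langle A_i,H\rangle(U^*-\bar U)+\pi_iH=0.$$
Pairing with $A_i$ gives $2\pi_i\langle A_i,H\rangle=0$, and hence $H=0$. In (R) the same equation holds after multiplication on the right by $a_i$, and it gives $Ha_i=0$. In the noisy versions, the $b_i$-component gives $\langle A_i,H\rangle=0$ directly, with the same conclusions.

It therefore suffices to have one nonzero residual in (G). In (R) it suffices to have $n$ of them, since any $n$ of the vectors $a_i$ are independent for almost every $\omega$.

We use the following dimension count. Let $\mathbb M$ be a semialgebraic set with $\dim\mathbb M<k$, not containing $\bar U$ in the noiseless version. For almost every choice of $k$ measurements, no point of $\mathbb M$ makes all $k$ residuals vanish. Indeed, for each $U\in\mathbb M$ these are $k$ nontrivial polynomial equations in separate blocks of parameters. So the set of solutions $(U,\text{parameters})$ has smaller dimension than the parameter space.

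In (G), suppose that all residuals vanish. Stationarity gives a step at $U^*$ with $D=0$ and $G=0$. Pairing $G$ with $U^*$ and using (2.1) shows that $w=P(U^*)=0$. Thus $U^*\in\mathbb F$. Since $\dim\mathbb F<N$, the count leaves only the noiseless case $U^*=\bar U$.

In (R), the limit minimizes $M$ over $\mathbb U_+$ for some $Y\in\mathbb C$ and some rank-$r$ projector $X$. Fix a set $\mathcal I$ of $s+2rn$ indices, and delete those measurements from $M$. By strong convexity, each pair $(Y,X)$ then determines one minimizer. These minimizers form a semialgebraic set of dimension less than $s+2rn$, independent of the deleted measurements. If $\pi_i(U^*)=0$ for all $i\in\mathcal I$, then $U^*$ belongs to this set. The count and Fubini's theorem again leave only $U^*=\bar U$. Every other limit thus has at least $n$ nonzero residuals.

**Part 3: (B.1) holds at $\bar U$ in the noiseless version.**

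Let $\mathbb T$ be the intersection of the tangent cones of $\mathbb C_r$ and $\mathbb C_s$ at $\bar U$. Since $\dim\mathbb T<N$, the same count gives $\ker\mathcal A\cap\mathbb T=\{0\}$ for almost every $\omega$.

Suppose that there are steps with $H=V-\bar U$, $0<x=\|H\|\to0$ and $\xi=o(x)$. Put $Z=c(E-X)+\Theta$. Then $Y_j-\bar U=O(x)$ and $Z=\Delta-\nabla\ell(V)-(V-Y)/\mu=O(x)$. We claim that
$$\langle U-Y,\bar U\rangle=o(x^2),\qquad\langle Z,\bar U\rangle=o(x^2+Q_2).\tag{B.2}$$

In the nonnegative case, $Z$ vanishes on the support of $\bar U$ by (b). Also $R_j^\top Y_j=0$ and $R_jY_j^\top=0$. With $\bar U^\dagger$ the pseudoinverse, this gives
$$\langle R_j,\bar U\rangle=\langle R_j,(\bar U-Y_j)\bar U^\dagger(\bar U-Y_j)\rangle=O(x^3).$$

In the semidefinite case, $U-Y$ vanishes on the support of $\bar U$. By (a) and (b), $ZV=O(Q_2+\xi)$ and $VZV=O((Q_2+\xi)^2)$. Expanding $\langle Z,\bar U\rangle=\langle\bar U^\dagger,(V-H)Z(V-H)\rangle$ proves (B.2).

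Now pair $\Delta$ with $H$. Using $\langle Z,V\rangle=cQ_2$, (2.1) and (B.2), we obtain
$$\|\mathcal A(H)\|^2+w^2/\mu+cQ_2=o(x^2).$$
Every accumulation point of $H/x$ is therefore a unit vector in $\ker\mathcal A\cap\mathbb T$, a contradiction.

**Part 4: the rates.**

For $W\in\partial h(U)$ and $U\to U^*$,
$$h(U^*)-h(U)-\langle W,U^*-U\rangle=O(\|U-U^*\|^2).\tag{B.3}$$
The entrywise summand of $h$ is a finite maximum of functions with Lipschitz gradients. The pieces active near $U^*$ are active at $U^*$, so (B.3) holds for it. The spectral summand is a piecewise quadratic function of the singular values. For it, (B.3) follows from the strong semismoothness of eigenvalues of symmetric matrices [19], which is preserved under composition.

By convexity of $M$, (B.3) and (B.1),
$$J(V)\le M(U^*)+\langle\Delta,V-U^*\rangle\le J(U^*)+O(\xi^2).$$
Put $e_k=J(U^k)-J(U^*)$. At late serious steps, (2.2) gives $e_{k+1}\lesssim e_k-e_{k+1}$. So $e_{k+1}\le qe_k$ for some $q<1$, and $\|U^k-U^*\|\lesssim\xi\lesssim\sqrt{e_k}$. This proves statement (1).

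At late null steps, $e_{k+1}=e_k\lesssim\|U^k-U^*\|\lesssim\xi\lesssim\delta_{k+1}$. Hence, for all large $k$,
$$e_{k+1}\le qe_k+O(\delta_{k+1}),\qquad\|U^k-U^*\|\lesssim\sqrt{e_k}+\delta_{k+1}.$$
This proves statement (2). ∎

## Appendix C. Proof of convergence of ADC-siDCA

### Proof of Theorem 6

**Basic bounds.** Every center satisfies $J\le\ell(U^0)$. Each call terminates. Indeed, once $\delta_k$ is small, every step that does not stop is serious and lowers $J$ by at least $\kappa\varepsilon_t^2/(2\mu_t)$.

The parameter $c$ is raised only when $c\le\ell(U^0)/\zeta_t$. So $c\lesssim1/\mu_t$ throughout stage $t$, and that stage has $O(t+1)$ calls. Consequently, every positive power of $\mu_t$ is summable over all calls. By Lemma 1, the steps of the run with $\xi\lesssim1$ are $K$-bounded for a common $K$.

Call a serious step *short* if $\|D\|\le\varepsilon_t$, and *long* otherwise. A short step did not stop, so $\delta_{k+1}>\varepsilon_t$. The short steps of one call therefore have total length $O(\sqrt{\varepsilon_t})$. A long step satisfies
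$$\|D\|\le\|D\|^2/\varepsilon_t\lesssim(\mu_t/\varepsilon_t)\bigl(J(U)-J(V)\bigr).\tag{C.1}$$
For $p<1$, these bounds show that the serious steps have finite total length. We now prove the same for $1\le p<1+\alpha$.

**The values converge.** Let $U$ be the last center of a call in a late stage $t$. Its stopping step has $\xi\lesssim1$. So Proposition 2 and (a) give $w^2/\mu_t+cQ_2\lesssim\mu_t^{\alpha/2}$.

If $c$ is raised, then $P(U)>\zeta_t$ and $|P(U)-Q_2|\lesssim\mu_t=o(\zeta_t)$. Thus $P(U)\le2Q_2$, and the value rises by at most $(\rho-1)cP(U)\lesssim\mu_t^{\alpha/2}$.

If the stage ends, the next value is at most
$$\ell(\Pi(U))+\frac{(w+\zeta_t)^2}{2\mu_{t+1}}\le\ell(U)+O(\mu_t^{\alpha/2}).$$
So the values decrease within calls and have summable increases between calls. They converge to some $v$.

**The length of the serious steps.** Fix $\beta\in(p-1,\alpha)$ and consider a late call, with first value $v+e^{\rm in}$ and last value $v+e^{\rm out}$. Let $\mathcal B=(v-\mu_t^\beta,v+\mu_t^\beta)$.

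A serious step whose interval $[J(V),J(U)]$ misses $\mathcal B$ satisfies (2.5). This follows from Proposition 3 if $\xi\le1$, and is trivial otherwise. So it satisfies (A.4).

The long steps with interval inside $\mathcal B$ have total length $O(\mu_t^{1+\beta-p})$, by (C.1). At most two further long steps meet $\mathcal B$, and each has length $O(\sqrt{\mu_t})$ by (2.2). The length of the call is therefore
$$\lesssim\varphi(e^{\rm in})-\varphi(e^{\rm out})+\mu_t^{1+\beta-p}+\sqrt{\mu_t}.$$
Since $\varphi$ is increasing and Hölder continuous, it rises by $O(\mu_t^{\alpha(1-\theta)/2})$ between consecutive calls. The sum over all calls is thus finite.

**The remaining moves.** The projections $U^t\mapsto\Pi(U^t)$ have total length at most $\sum_t\zeta_t$. A return to $S^t$ is no longer than the serious steps made since the run last started from $S^t$. A return to $U^0$ is no longer than all moves made since the run last started from $U^0$. For each kind of return these portions of the run are disjoint.

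So the run has finite length. Since $w^2\le2\mu_t\ell(U^0)$ and $P\le\ell(U^0)/c_t$ at all centers of stage $t$, the limit lies in $\mathbb F$. This proves statement (1).

**Stationarity.** For statement (2), the stopping steps satisfy $\xi+c\|D\|\lesssim\varepsilon_t/\mu_t\to0$, and $Q\to0$ by Proposition 2. So $U^*$ is asymptotically stationary.

Suppose that $\tau$ is inactive, and put $H=\Lambda_1V+V\Lambda_2$. By (a)–(c),
$$\langle\Theta,H\rangle=0,\qquad\langle U-Y,H\rangle=O(w^2+w\|D\|),\qquad\langle E-X,H\rangle=O(Q_2+\|D\|).$$
Hence $\langle G,H\rangle\to0$. Since $\nabla\ell(V)+G\to0$, this gives (3.1). ∎
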